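# Bayesian Optimization of Function Networks with a Bounded Stock of Intermediate Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial evaluations make function networks cheaper to optimize by allowing stored intermediate outputs to be recombined. The p-KGFN algorithm of Buathong et al. (2024) keeps every output and enumerates all combinations, and its authors ask whether this stock can be reduced in networks other than cascades. We determine how far any such reduction can go. We consider a fixed, noise-free network without shared inputs, in which each node has a constant cost and accepts only parent outputs currently in stock. Under independent Matérn priors with smoothness above one, in a short-lengthscale limit, we find the leading term of the best expected objective value for polynomially scaled budgets and stock sizes. It is given by a maximum-flow formula. The stock size does not affect this term in a cascade, but where branches merge, a bounded stock can erase the whole leading-order benefit of partial evaluations. For Lipschitz nodes with vector outputs, we also determine the minimax evaluation cost up to a polylogarithmic factor, for all costs and all stock sizes at least the number of nodes.

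## 1 Introduction

Bayesian optimization (BO) of function networks addresses objectives that are computed in stages whose outputs can be observed (Astudillo & Frazier, 2021). Buathong et al. (2024) extended this framework to *partial evaluations*. Their algorithm, p-KGFN, evaluates one node at a time, using outputs that the node's parents produced earlier.

Consider the process in Figure 1, where three components are made separately and then tested together. With $m$ reusable batches of each component on hand, $3m$ production runs support $m^3$ different tests. This is a large saving if production is expensive and testing is cheap. However, all the batches must be stored, and p-KGFN solves a separate acquisition problem for each of the $m^3$ combinations.

```
x1 --> (f1) --y1--\
x2 --> (f2) --y2---> (f4) --> y4
x3 --> (f3) --y3--/
```
*Figure 1: Three components feeding one test. This is the graph of the GPs-2 problem of Buathong et al. (2024).*

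Buathong et al. list this enumeration as a limitation. As a remedy, they suggest extending the stock reduction technique of Kusakawa et al. (2022) from cascades to other networks. Discarding an output loses no data, but the output must be paid for again before it can be reused.

In this work, we quantify that loss for the best possible policy. We keep their main setting: outputs are reusable, parents must be evaluated first, and no two nodes share an input. We also assume noise-free evaluations and a constant cost for each node. We make the following contributions.

1. Under Matérn priors with smoothness above one, in a short-lengthscale limit, we find the Bayes-optimal value to leading order as a function of the budget, costs and stock size (Theorem 1). The bound applies to every acquisition function and discarding rule, and a nested grid search attains it.
2. For Lipschitz nodes, we find the minimax cost of an $\varepsilon$-optimal solution with stock size $S$, up to a power of $\log(1/\varepsilon)$ (Theorem 2). The lower bound uses Lipschitz "locks," which force the policy to bring randomly chosen parent outputs together.
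3. We work out the consequences for several networks (Section 6). In Figure 1, suppose all lengthscales are $1/m$, tests are cheap, and the budget buys about $m$ production runs. As $m\to\infty$, a stock of size $m$ attains the full expected optimum to leading order. The best policy with a bounded stock attains a fraction $1/\sqrt3$ of it, as do full evaluations.

## 2 Related Work

**Function Networks and Stock.** The closest works are Buathong et al. (2024), whose model we use, and Kusakawa et al. (2022), who introduced stocks and stock reduction for cascades. Buathong & Frazier (2025) accelerated p-KGFN in the setting where a node can be queried without first producing its inputs, so no stock is needed. Li & Scarlett (2024) proved upper and lower regret bounds for noise-free networks under full evaluations. To our knowledge, no earlier lower bound for optimizing function networks depends on the stock size.

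**Caching in Pipelines.** Zhang et al. (2016) cached intermediate results during BO of data pipelines. Li et al. (2019) designed grids that encourage reuse, and they optimized caching for a given set of pipelines by integer programming. Our bounds also range over all adaptive choices of what to evaluate.

**Computation with Limited Memory.** Both of our impossibility proofs cut a run into windows and bound the progress made in each, an idea due to Hong & Kung (1981). Our schedules are forms of loop blocking (Christ et al., 2013; Hu & Yi, 2016). Lower bounds from unstructured sparse instances appear in Bender et al. (2010) and Hu (2021). In those problems, the tuples to be combined are prescribed. Here the policy may choose any input that produces a desired output, and the node functions must be continuous. We overcome this with a construction modeled on the singular map of Kaufman (1979).

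## 3 Problem Statement and Statistical Model

### 3.1 Problem Statement

The network has $K\ge2$ nodes in topological order. Node $k$ has parents $\mathcal J(k)$, reads $d_k$ coordinates $\mathcal I(k)$ of $x\in[0,1]^d$, and produces

$$y_k(x)=f_k(z_k(x))\in\mathbb R^{q_k},\qquad z_k(x)=(y_{\mathcal J(k)}(x),x_{\mathcal I(k)}).$$

The objective $y_K$ is scalar. Inputs are not shared: the sets $\mathcal I(k)$ partition the coordinates, and every node $k<K$ has exactly one child. A node without parents is a *leaf* and has $d_k\ge1$.

Let $\mathcal T(k)$ consist of $k$ and its ancestors, and let $\mathcal I^*(k)=\bigcup_{v\in\mathcal T(k)}\mathcal I(v)$. A *design for $k$* assigns values to the coordinates in $\mathcal I^*(k)$. We write $|\cdot|$ for the maximum norm of a vector.

A *policy with stock size $S$ and budget $B$* starts with an empty stock and repeats the following steps.

1. It chooses a node $k$, one stocked output of each parent, and a value of $x_{\mathcal I(k)}$.
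2. It pays $c_k>0$, observes the output exactly, and adds it to the stock. The inputs are not consumed.
3. It discards any outputs it wishes, keeping at most $S$ in total.

The total payment must never exceed $B$. On stopping, the policy recommends any $\hat x\in[0,1]^d$. It may randomize, it has unlimited computing power, and it remembers all observations, including those of discarded outputs. We assume $S\ge K$, which permits full evaluations.

The stock size is tied to the work done by p-KGFN. If $S_u\ge1$ outputs of each node $u<K$ are stocked, p-KGFN solves $\sum_k\prod_{u\in\mathcal J(k)}S_u\ge K^{-1}\sum_uS_u$ acquisition problems per iteration. A discarding rule that retains an output of every such node and limits this count to $M$ therefore has stock size at most $KM$.

### 3.2 Statistical Model

Fix $\nu>1$ and exponents $\lambda_k\ge0$ with $\lambda_K>0$. The output coordinates of all node functions are independent, centered, unit-variance Gaussian processes (GPs). Those of $f_k$ have the isotropic Matérn-$\nu$ kernel with lengthscale $m^{-\lambda_k}$. We let $m\to\infty$ with the graph and dimensions fixed. This covers a common short lengthscale, as well as the case where only the final node has a short lengthscale.

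The stock size, budget and costs may depend on $m$, subject to

$$\log_m S\to s\in[0,\infty),\qquad \log_m(B/c_k)\to n_k\in(0,\infty).\tag{1}$$

Thus the budget buys about $m^{n_k}$ evaluations of node $k$. A bounded stock has $s=0$, and the stock is effectively unlimited if $s>\max_kn_k$. Let $V_m$ be the supremum of $\mathbb E[y_K(\hat x)]$ over all policies.

## 4 The Value of a Bounded Stock

Let $\rho_k$ be the sum of the exponents $\lambda_v$ along the path from $k$ to $K$, including both ends. Informally, a scalar entering node $k$ has about $m^{\rho_k}$ values that the objective can distinguish.

For $A\subseteq\{1,\dots,K-1\}$, assign to each node $u$ with child $k$ the capacity

$$\kappa_u(A)=\begin{cases}\min\{q_u\rho_k,\ n_u,\ s\},&u\in A,\\ q_u\rho_k,&u\notin A.\end{cases}$$

The maximum flow $F(A)$ into the final node is given recursively by

$$F_u(A)=\min\Big\{\kappa_u(A),\ d_u\rho_u+\sum_{w\in\mathcal J(u)}F_w(A)\Big\},\qquad F(A)=d_K\rho_K+\sum_{u\in\mathcal J(K)}F_u(A).\tag{2}$$

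Let $\theta(A)=(\max_{u\in A}n_u-s)^+$, with $\theta(\emptyset)=0$, and define

$$t=\min\Big\{n_K,\ \min_A\,[F(A)+\theta(A)]\Big\}.\tag{3}$$

The budget can refill the stock with outputs of nodes in $A$ about $m^{\theta(A)}$ times. Between refills, the final node can receive at most about $m^{F(A)}$ distinguishable inputs. Theorem 1 shows that these constraints, together with the cost of the final node, are the only ones that matter.

**Theorem 1.** *Under the model of Section 3.2,*

$$\frac{V_m}{\sqrt{2\log m}}\to\sqrt t,\qquad \frac{\mathbb E[\max_xy_K(x)]}{\sqrt{2\log m}}\to\sqrt{F(\emptyset)}.$$

*The first limit is attained by policies whose designs are fixed in advance. In (3), it suffices to consider the sets formed by the $j$ non-final nodes with the smallest $n_u$, for $j=0,\dots,K-1$.*

The proof is in Appendix B.

## 5 The Worst-Case Cost of a Bounded Stock

We now drop the prior. Each $f_k$ is an arbitrary 1-Lipschitz map between unit cubes of the appropriate dimensions. Let $B^*(\varepsilon,S)$ be the infimum of the budgets for which some policy with stock size $S$ achieves

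$$\mathbb P\big(y_K(\hat x)\ge\max_xy_K(x)-\varepsilon\big)\ge2/3$$

on every such instance. In this section, $m=1/\varepsilon$ and $s=\log_mS$.

Define the effective input and output dimensions

$$D_k=d_k+\sum_{u\in\mathcal J(k)}r_u,\qquad r_k=\min\{q_k,D_k\}.$$

For $A\subseteq\{1,\dots,K\}$, define a second flow, which starts in $A$ and has capacities reduced by $s$:

$$\beta_k(A)=\sum_{u\in\mathcal J(k)}b_u(A),\qquad b_k(A)=\begin{cases}(r_k-s)^+,&k\in A,\\ \min\{(r_k-s)^+,\ \beta_k(A)\},&k\notin A.\end{cases}\tag{4}$$

For nonempty $A$, let $D(A)=\max_{v\in A}D_v$ and

$$e(A)=\max\Big\{D(A),\ \min\{s,D(A)\}+\max_k\beta_k(A)\Big\}.\tag{5}$$

Up to logarithms, the nodes in $A$ must be evaluated $m^{e(A)}$ times in total in the worst case. The most costly of these requirements determines the minimax cost.

**Theorem 2.** *There are constants $C,\varepsilon_0>0$, depending only on the graph and dimensions, such that for all $\varepsilon\le\varepsilon_0$, all $S\ge K$ and all positive costs,*

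$$\frac{\Phi}{(\log m)^C}\le B^*(\varepsilon,S)\le C\,\Phi,\qquad\text{where}\quad \Phi=\max_{A\ne\emptyset}\Big(\min_{v\in A}c_v\Big)m^{e(A)}.$$

The proof is in Appendix C. When all outputs are scalar and $S\le m$, formula (5) simplifies to

$$m^{e(A)}=\max\big\{m^{D(A)},\ m^{p(A)}/S^{p(A)-1}\big\}.$$

Here $p(A)$ is the largest number of parents $u$ of a single node for which $\mathcal T(u)$ meets $A$.

## 6 Examples

### 6.1 Networks That Need Little Stock

**Cheap Upstream Nodes.** Suppose every node costs at least as much as each of its parents, the regime emphasized in the experiments of Buathong et al. (2024). Any policy can then be simulated with stock size $K$ by rebuilding each input from scratch, at no more than $K$ times the cost. Large losses therefore require expensive upstream nodes.

**Cascades.** For a chain $1\to\dots\to K$, the exponent $t$ does not depend on $s$, whatever the costs. Indeed, (2) becomes

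$$F(A)=\min\Big\{\sum_kd_k\rho_k,\ \min_{u<K}\Big[\kappa_u(A)+\sum_{k>u}d_k\rho_k\Big]\Big\},$$

and $\kappa_u(A)+\theta(A)\ge\min\{q_u\rho_{u+1},n_u\}$. Hence $t$ is at least its value for unlimited stock. It cannot be larger, since $V_m$ is nondecreasing in $S$.

### 6.2 Networks That Need a Large Stock

**Assembly of $p$ Components.** Take $p\ge2$ leaves with $d_u=q_u=1$, feeding a final node with $d_K=0$. Let all lengthscales be $1/m$. Let $n_u=n\ge1$ at the leaves, $n_K\ge p$ and $s\le1$. Then $F(\emptyset)=p$, and Theorem 1 gives

$$\frac{V_m}{\mathbb E[\max_xy_K(x)]}\to\sqrt{\min\Big\{1,\frac{n+(p-1)s}{p}\Big\}}.$$

| Stock size | Fraction of the optimum when $n=1$ | Smallest $n$ giving fraction 1 |
|---|---|---|
| bounded | $1/\sqrt3\approx0.58$ | 3 |
| $\sqrt m$ | $\sqrt{2/3}\approx0.82$ | 2 |
| $m$ | 1 | 1 |

*Table 1: Limiting performance of the best policy for the network in Figure 1.*

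When $s=0$ we have $t\le n$, so the budget suffices to evaluate the entire network at every design used in the proof of Theorem 1. Partial evaluations then give no leading-order gain over full evaluations.

**Two-Level Assembly.** Take four leaves with $d_u=q_u=2$. Pair them into two middle nodes with three outputs each, and let these feed the final node. Only the leaves have parameters. Let the leaves cost 1 and the other nodes cost at most $m^{-6}$. For $s\le2$, Theorem 2 gives

$$B^*(\varepsilon,S)=m^{\min\{6-s,\ 8-3s\}}$$

up to logarithms. Increasing the stock from a constant to $m$ saves a factor $m$, while increasing it from $m$ to $m^2$ saves a further factor $m^3$.

At $S=m$, the worst case requires about $m^5$ leaf evaluations. By comparison, under the prior with $\lambda_K=1$ and all other $\lambda_k=0$, a budget of $m^3$ already gives $t=F(\emptyset)=6$.

## 7 Conclusion

We characterized the trade-off between stock size and performance for noise-free networks without shared inputs. The characterization is exact to leading order under short-lengthscale Matérn priors, and exact up to logarithms for Lipschitz nodes. Stock reduction can cost polynomially many extra evaluations when expensive branches merge at a cheap node, even though it has no leading-order effect on the Bayesian value of a cascade.

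The results have several limitations. They are asymptotic, with constants that depend on the network. They concern rules that discard outputs, so they do not restrict a method that stores everything and inspects only a few combinations per iteration. We also do not claim that p-KGFN attains either bound. Shared inputs and noisy outputs remain open.

## A Pseudo-Code for the Sweep Procedure

Both of our policies use the following procedure. It divides the stock into one *shelf* per node.

**Algorithm 1: Sweep**

*Input:* a node $k$, a finite set $\Xi$ of designs for $k$, and a partition $\mathcal P_v$ of $\Xi$ for each ancestor $v$ of $k$. The partitions must be *nested*: of any two, one refines the other.

1. Order $\Xi$ so that every block of every partition is consecutive.
2. For each $\xi\in\Xi$ in this order:
   - For each $v$, empty shelf $v$ if $\xi$ starts a block of $\mathcal P_v$.
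   - Call Fetch$(u,\xi)$ for all $u\in\mathcal J(k)$.
   - Evaluate node $k$, record $y_k(\xi)$, and discard this output.
3. Empty all shelves.

Fetch$(v,\xi)$ does nothing if shelf $v$ holds the output for the restriction of $\xi$ to $\mathcal I^*(v)$. Otherwise, it calls Fetch$(u,\xi)$ for all $u\in\mathcal J(v)$, evaluates node $v$, and shelves the output.

**Lemma 1.** *Suppose every block of $\mathcal P_v$ restricts to at most $S_v$ distinct designs for $v$. Then Sweep uses stock at most $\sum_vS_v$, evaluates $k$ exactly $|\Xi|$ times, and evaluates each ancestor $v$ at most $S_v|\mathcal P_v|$ times.*

*Proof.* The order in Step 1 exists because the partitions are nested. Shelf $v$ is not emptied within a block of $\mathcal P_v$. Each design for $v$ occurring in that block is therefore evaluated and shelved at most once. ∎

## B Proof of Theorem 1

In this appendix, the constants $C,c>0$ may depend on the network, $\nu$ and the $\lambda_k$. Subscripts indicate further dependence.

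The unit-lengthscale Matérn covariance $\Sigma$ on $\mathbb R^p$ has spectral density $\hat\Sigma(\omega)\propto(2\nu+\|\omega\|_2^2)^{-\nu-p/2}$. It vanishes at infinity and, for $\nu>1$, satisfies

$$c\min\{1,|z|^2\}\le1-\Sigma(z)\le C|z|^2.$$

The corresponding GP has continuously differentiable paths.

We use two standard inequalities (Adler & Taylor, 2007, Chapter 2).

- **Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\ge\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\ge\mathbb E\max_iY_i$.
- **Borell–TIS.** Let $M$ be the maximum over a unit cube of a continuous centered Gaussian field with variance $\sigma^2$. Then $\mathbb EM<\infty$ and $\mathbb P(M>\mathbb EM+w)\le e^{-w^2/(2\sigma^2)}$ for $w>0$.

Integrating the last bound gives, for $\sigma\le1$ and $T\ge1$,

$$\mathbb E\big(M-\mathbb EM-\sigma\sqrt{2\log T}\big)^+\le2/T.\tag{6}$$

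In particular, for a stationary field, the expected maximum over $T$ unit cubes is at most $\mathbb EM+\sigma\sqrt{2\log T}+2$.

We first prove five lemmas. Lemmas 2–4 bound every policy, and Lemmas 5–6 support the matching construction. The first uses covariance tapering (Furrer et al., 2006) to control adaptive search.

**Lemma 2.** *Let $h$ be a unit-lengthscale Matérn GP, let $\mathcal U$ be a finite family of unit lattice cubes, and let $\eta\in(0,1)$. Suppose an adaptive procedure makes finitely many queries to $h$ and returns $\hat z$. Suppose also that, in every run, the queries and $\hat z$ lie in the union of at most $T$ cubes of $\mathcal U$. Then*

$$\mathbb Eh(\hat z)\le\sqrt{2\log T}+\sqrt{2\eta\log|\mathcal U|}+C_\eta.$$

*Proof.* Let $\tau$ be the self-convolution of a smooth even bump, normalized so that $\tau(0)=1$ and $\tau$ is supported in $[-1,1]^p$. Then $\tau(z)=\mathbb Ee^{i\zeta\cdot z}$ for a random vector $\zeta$ with all moments finite. Since $2\nu\ge1$, the triangle inequality gives

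$$\hat\Sigma(\omega-\omega')\le\hat\Sigma(\omega)(1+\|\omega'\|_2)^{2\nu+p}.$$

The covariance $(1-\eta)\Sigma(z)\tau(z/R)$ therefore has spectral density at most

$$(1-\eta)\,\hat\Sigma(\omega)\,\mathbb E(1+\|\zeta\|_2/R)^{2\nu+p}.$$

For a large enough $R=R(\eta)$, this is at most $\hat\Sigma(\omega)$.

We may thus write $h=h_1+h_2$ with independent stationary Gaussian fields, where the covariance of $h_1$ vanishes beyond distance $R$ and $h_2$ has variance $\eta$. Both have continuous versions, because their increments have no larger variance than those of $h$. By (6),

$$\mathbb Eh_2(\hat z)\le\sqrt{2\eta\log|\mathcal U|}+C_\eta.$$

For $Q\in\mathcal U$, let $M_Q=\sup_Qh_1$. Let $E_Q$ be the event that a query or $\hat z$ comes within distance $R$ of $Q$. We can decide $E_Q$ by running the procedure until it first names such a point. This uses only $h_2$, the procedure's randomization, and values of $h_1$ farther than $R$ from $Q$. Hence $E_Q$ is independent of $M_Q$.

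In every run, $\sum_Q\mathbf 1_{E_Q}\le C_\eta T$. With $w=\mathbb EM_Q+\sqrt{2\log T}$, inequality (6) gives

$$\mathbb Eh_1(\hat z)\le w+\sum_Q\mathbb P(E_Q)\,\mathbb E(M_Q-w)^+\le w+2C_\eta.$$

Adding the two bounds completes the proof. ∎

Call an input of node $k$ *reachable* if it equals $z_k(x)$ for some $x$. Because inputs are not shared, every input a policy can form is reachable.

**Lemma 3.** *There is a random $H\ge1$, determined by $f_1,\dots,f_{K-1}$, with $\mathbb E\log H=O(\log\log m)$ and the following properties. All reachable inputs have norm at most $H$, and each $f_k$ with $k<K$ is $Hm^{\lambda_k}$-Lipschitz on its reachable inputs.*

*Proof.* Write each coordinate of $f_k$ as $h(m^{\lambda_k}\cdot)$, where $h$ has unit lengthscale. Apply Borell–TIS to $h$ and its partial derivatives, and take a union bound over lattice cubes. This shows that

$$\sup_z\frac{|h(z)|+|\nabla h(z)|}{\log(e+|z|)}$$

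has a finite mean, which does not depend on $m$. Let $\Gamma$ be one plus the sum of these suprema over all coordinates of the non-final nodes.

On a cube $[-H',H']^p$ with $H'\ge1$, both $|f_k|$ and $m^{-\lambda_k}$ times the Lipschitz constant of $f_k$ are at most $C\Gamma H'\log m$. By induction through the network, we may take $H=(C\Gamma\log m)^K$. ∎

The *size* of a set of inputs to node $k$, or of outputs of a parent of $k$, is the number of lattice cubes of side $m^{-\rho_k}$ that it meets. We write $X\preceq m^a$ if $X\le H^Cm^{a+o(1)}$, where $C$ and the $o(1)$ term are deterministic and do not depend on the policy.

**Lemma 4.** *The reachable inputs of node $K$ have size $\preceq m^{F(\emptyset)}$. In every run of every policy, the inputs at which node $K$ is evaluated have size $\preceq m^t$.*

*Proof.* Let $u$ have child $k$, so that $\rho_u=\rho_k+\lambda_u$. By Lemma 3, $f_u$ maps the reachable part of one input cube into at most $(H+2)^{q_u}$ output cubes. We obtain the following rule.

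> If the outputs supplied by each parent $w$ of $u$ have size $\preceq m^{a_w}$, then the outputs of $u$ obtainable from them have size $\preceq m^a$, where $a=\min\{q_u\rho_k,\ d_u\rho_u+\sum_wa_w\}$.

The first claim follows from this rule by induction.

For the second claim, fix $A$, and let $F_u^\infty$ be the value of $F_u(A)$ when $s$ is replaced by $\infty$. Node $u$ is evaluated at most $B/c_u$ times. The same induction therefore shows that all outputs of $u$ generated in the run have size $\preceq m^{F_u^\infty}$. Induction in (2) also gives

$$F_u(A)\ge\min\{s,F_u^\infty\}.\tag{7}$$

Split the run into consecutive windows, each containing at most $S$ evaluations of nodes in $A$. This requires at most $1+\sum_{u\in A}B/(c_uS)\le m^{\theta(A)+o(1)}$ windows. An output is *available* in a window if it is in stock at the start or is generated during the window.

We show by induction that the available outputs of $u$ have size $\preceq m^{F_u(A)}$. Those in the initial stock have size $\preceq m^{\min\{s,F_u^\infty\}}$, which suffices by (7). Those generated in the window obey the rule above with $a_w=F_w(A)$. If $u\in A$, they also number at most $\min\{S,B/c_u\}$. These bounds are exactly the terms defining $F_u(A)$ in (2).

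The inputs of $K$ in one window thus have size $\preceq m^{F(A)}$, and those in the whole run have size $\preceq m^{F(A)+\theta(A)}$. They also number at most $B/c_K$. Minimizing over $A$ proves the claim. ∎

For $\phi\in\mathbb R_+^d$, write $\phi(u)=\sum_{i\in\mathcal I^*(u)}\phi_i$. Call $\phi$ an *$A$-flow* if $\phi_i\le\rho_k$ for all $i\in\mathcal I(k)$ and $\phi(u)\le\kappa_u(A)$ for all $u<K$. Its *value* is $\phi(K)$. The next lemma is the usual augmentation property of flows.

**Lemma 5.** *If $\phi$ is an $A$-flow and $\phi(K)\le a\le F(A)$, there is an $A$-flow $\phi'\ge\phi$ with value $a$.*

*Proof.* Increase $\phi$ to a coordinatewise maximal $A$-flow $\bar\phi$. Call $u$ *blocked* if every $i\in\mathcal I^*(u)$ either attains its own upper bound or occurs in a tight constraint at a node of $\mathcal T(u)$.

If $u<K$ is blocked, then either its own constraint is tight, or all its own coordinates attain their bounds and all its parents are blocked. By induction, $\bar\phi(u)\ge F_u(A)$ for blocked $u<K$. Maximality implies that $K$ is blocked, so $\bar\phi(K)\ge F(A)$. A convex combination of $\phi$ and $\bar\phi$ has value $a$. ∎

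We next show that the upstream GPs rarely map different designs to nearby inputs of the final node. The argument adapts the energy method for images of Gaussian fields (Kahane, 1985).

**Lemma 6.** *Let $\phi$ be an $\emptyset$-flow, and let $\Xi=\prod_i\Xi_i$, where the points of $\Xi_i\subset[0,1]$ are at least $m^{-\phi_i}$ apart. Fix $L\ge1$. With probability at least $1-1/\log m$, there is a subset of $\Xi$ with at least $|\Xi|/(C_L(\log m)^{K+d})$ elements whose inputs $z_K(x)$ are pairwise more than $Lm^{-\lambda_K}$ apart.*

*Proof.* For $\rho>0$ and $a\ge0$, define the nonincreasing function

$$\psi_{\rho,a}(\Delta)=\max\{1,\ m^\rho\min\{\Delta,1\}\}^{-a/\rho}.$$

It satisfies

$$\psi_{\rho,\sum_ja_j}\big(\max_j\Delta_j\big)\le\prod_j\psi_{\rho,a_j}(\Delta_j).\tag{8}$$

Let $u$ have child $k$. We claim that for fixed $z,z'$ with $|z-z'|=\Delta$,

$$\mathbb E\,\psi_{\rho_k,\phi(u)}(|f_u(z)-f_u(z')|)\le C\log m\cdot\psi_{\rho_u,\phi(u)}(\Delta).\tag{9}$$

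Put $\alpha=\phi(u)/\rho_k\le q_u$ and $R=\min\{m^{\rho_k},m^{\rho_u}\Delta\}$. The difference $f_u(z)-f_u(z')$ has the law of $\sigma W$, where $W$ is standard normal in $\mathbb R^{q_u}$ and $\sigma\ge c\min\{1,m^{\lambda_u}\Delta\}$ with $c\le1$. The left side of (9) is therefore at most

$$\mathbb E\max\{1,\ cR\min\{|W|,1\}\}^{-\alpha}.$$

For $r\le1$ we have $\mathbb P(|W|\le r)\le Cr^{q_u}\le Cr^\alpha$. If $R>1$, split the expectation into the ranges $|W|\le1/R$ and $|W|\ge1$ and the $O(\log m)$ dyadic ranges between them. Each range contributes at most $CR^{-\alpha}$. For every $R$, the expectation is thus at most $C\log m\cdot\max\{1,R\}^{-\alpha}$.

To obtain (9), it remains to check that

$$\max\{1,R\}^{1/\rho_k}\ge\max\{1,\ m^{\rho_u}\min\{\Delta,1\}\}^{1/\rho_u}.$$

If $R=m^{\rho_k}$, the left side is $m$ and the right side is at most $m$. Otherwise $R=m^{\rho_u}\Delta$, and the inequality follows from $\rho_k\le\rho_u$.

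Distinct branches are independent, and each $f_u$ is independent of its inputs $z_u(x)$ and $z_u(x')$. Applying (8) and (9) through the tree gives

$$\mathbb E\,\psi_{\rho_K,\phi(K)}(|z_K(x)-z_K(x')|)\le(C\log m)^{K-1}\prod_k\prod_{i\in\mathcal I(k)}\psi_{\rho_k,\phi_i}(|x_i-x_i'|).\tag{10}$$

The $j$-th point of $\Xi_i$ on either side of $x_i$ lies at a distance $\Delta\in[jm^{-\phi_i},1]$. Since $\phi_i\le\rho_k$, its factor in (10) is

$$m^{-\phi_i}\Delta^{-\phi_i/\rho_k}\le m^{-\phi_i}/\Delta\le1/j.$$

The sum of (10) over $x,x'\in\Xi$ is therefore at most $C|\Xi|(\log m)^{K+d-1}$.

Say that $(x,x')$ *collides* if $|z_K(x)-z_K(x')|\le Lm^{-\lambda_K}$. For such a pair, the quantity inside the expectation in (10) is at least $L^{-\phi(K)/\lambda_K}$. Let $Z$ count the colliding ordered pairs, including those with $x=x'$. By Markov's inequality, $Z\le C_L|\Xi|(\log m)^{K+d}$ with probability at least $1-1/\log m$.

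By Turán's theorem, a graph with $N$ vertices and average degree $\bar d$ has an independent set with at least $N/(1+\bar d)$ vertices. For the collision graph, this number is $|\Xi|^2/Z$. ∎

**Proof of Theorem 1.**

*Upper bounds.* Condition on $f_1,\dots,f_{K-1}$, and rescale the inputs of $f_K$ by $m^{\lambda_K}$. By Lemma 4, we may apply Lemma 2 with $|\mathcal U|\preceq m^{F(\emptyset)}$ and $T\preceq m^t$, allowing one extra cube for the recommendation. Lemma 3 and Jensen's inequality give

$$V_m\le\sqrt{(2t+o(1))\log m}+\sqrt{(2\eta F(\emptyset)+o(1))\log m}+C_\eta.$$

Letting $m\to\infty$ and then $\eta\to0$ shows that $\limsup V_m/\sqrt{2\log m}\le\sqrt t$. Similarly, (6) gives $\mathbb E\max_xy_K(x)\le\sqrt{(2F(\emptyset)+o(1))\log m}$.

*A matching policy.* Order the non-final nodes so that $n_{v_1}\le\dots\le n_{v_{K-1}}$, and let $A_j=\{v_1,\dots,v_j\}$. Let $t'\ge t$ be the value of (3) when $A$ ranges only over $A_0,\dots,A_{K-1}$.

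Every $A_j$-flow is an $A_{j-1}$-flow. The numbers $(t'-\theta(A_j))^+$ are nonincreasing in $j$ and are at most $F(A_j)$. Starting from zero and applying Lemma 5 repeatedly, we obtain

$$\phi^{K-1}\le\dots\le\phi^0,$$

where $\phi^j$ is an $A_j$-flow with value $(t'-\theta(A_j))^+$.

Fix $\eta\in(0,1)$ and put $a_i^j=\lfloor(1-\eta)\phi_i^j\log_2m\rfloor$. Let $\Xi_i$ consist of the multiples of $2^{-a_i^0}$ in $[0,1)$, and let $\Xi=\prod_i\Xi_i$. Then

$$2^{-d}m^{(1-\eta)t'}\le|\Xi|\le m^{(1-\eta)t'}.$$

Split each $\Xi_i$ into runs of $2^{a_i^j}$ consecutive points, and let $\mathcal P_{v_j}$ be the resulting product partition. These partitions are nested, and

$$|\mathcal P_{v_j}|\le2^dm^{(1-\eta)(n_{v_j}-s)^+}.$$

Because $\phi^j$ is an $A_j$-flow, each block restricts to at most $m^{(1-\eta)\min\{n_{v_j},s\}}$ designs for $v_j$.

Run Sweep at node $K$ and recommend the best design observed. By Lemma 1, every node $k$ is evaluated at most $2^dm^{(1-\eta)n_k}$ times, so the cost is $o(B)$ by (1). The stock never exceeds $(K-1)m^{(1-\eta)s}$. This is at most $S$ for large $m$, including when $s=0$.

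*Value of this policy.* Choose $L\ge1$ so that $\Sigma(z)\le\eta$ for $|z|\ge L$. Apply Lemma 6 with $\phi=\phi^0$. With probability $1-o(1)$, the upstream functions yield $m^{(1-\eta)t'-o(1)}$ designs whose final values have conditional correlations at most $\eta$.

The expected maximum of $N$ independent standard normals is $(1+o(1))\sqrt{2\log N}$. On this event, Sudakov–Fernique therefore bounds the conditional expected value of the policy below by $(1-\eta-o(1))\sqrt{2t'\log m}$. Off this event, the conditional expectation is nonnegative, since it is the expected maximum of centered variables.

Letting $\eta\to0$ sufficiently slowly gives $\liminf V_m/\sqrt{2\log m}\ge\sqrt{t'}$. Together with the upper bound, this proves the first limit and shows that $t'=t$.

Finally, if $s$ and all $n_k$ equal a sufficiently large constant, then $t=F(\emptyset)$. The quantity $\mathbb E\max_xy_K(x)$ is at least $V_m$ and does not depend on the budget or stock size. This proves the second limit. ∎

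## C Proof of Theorem 2

In this appendix, $C$ depends only on the graph and dimensions.

### C.1 Upper Bound

Let $\delta=\varepsilon/K$, and let $G\subset[0,1]$ be a grid with at most $Cm$ points and mesh at most $\delta$. We process the nodes in topological order and build a *library* $\mathcal L_k$ of designs for each. A library records designs only, so it occupies no stock.

At node $k$, we evaluate all designs in

$$\Xi_k=\prod_{u\in\mathcal J(k)}\mathcal L_u\times G^{d_k}.$$

For each lattice cube of side $\delta$ that contains an output, we put one corresponding design in $\mathcal L_k$. By induction, $|\Xi_k|\le Cm^{D_k}$ and $|\mathcal L_k|\le Cm^{r_k}$.

Let $\operatorname{ht}(k)\le K$ be the number of nodes on a longest path ending at $k$. The Lipschitz property and induction show that every $y_k(x)$ is within $\operatorname{ht}(k)\delta$ of an output from $\Xi_k$, and within $(\operatorname{ht}(k)+1)\delta$ of an output from $\mathcal L_k$. The best design in $\Xi_K$ is therefore $\varepsilon$-optimal.

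It remains to schedule these evaluations. Order the nodes so that $c_{v_1}\ge\dots\ge c_{v_K}$. Let $A_j=\{v_1,\dots,v_j\}$ and $S'=\lfloor S/K\rfloor\ge S/(2K)$.

**Lemma 7.** *Each $\mathcal L_k$ has partitions $\mathcal P_k^0,\dots,\mathcal P_k^K$, each refining its predecessor, with $|\mathcal P_k^j|\le Cm^{b_k(A_j)}$. Every block of $\mathcal P_k^j$ restricts to at most $S'$ designs for each node in $A_j\cap\mathcal T(k)$.*

*Proof.* Suppose the partitions have been built for the parents of $k$. Let $\mathcal Q_k^j$ partition $\Xi_k$ into products consisting of one block of each $\mathcal P_u^j$ and the whole of $G^{d_k}$. Then $|\mathcal Q_k^j|\le Cm^{\beta_k(A_j)}$.

Let $j^*\ge1$ be the first index at which $k\in A_j$ or $\beta_k(A_j)>(r_k-s)^+$. For $j<j^*$, define $\mathcal P_k^j$ by restricting $\mathcal Q_k^j$ to $\mathcal L_k$. Here $k\notin A_j$ and $b_k(A_j)=\beta_k(A_j)$, so both properties hold.

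For all $j\ge j^*$, use a single partition, obtained by cutting each block of $\mathcal P_k^{j^*-1}$ into as few pieces of at most $S'$ designs as possible. The number of pieces is at most

$$|\mathcal P_k^{j^*-1}|+|\mathcal L_k|/S'\le Cm^{(r_k-s)^+}.$$

Since (4) is monotone in $A$, we have $b_k(A_j)=(r_k-s)^+$ for these $j$. Both properties again hold. ∎

**Proof of the upper bound in Theorem 2.** Evaluate $\Xi_k$ with Sweep, assigning the partition $\mathcal Q_k^j$ to the ancestor $v_j$. Each block restricts to at most $\min\{S',|\mathcal L_{v_j}|\}$ designs for $v_j$. By Lemma 1, the stock is at most $KS'\le S$, and $v_j$ is evaluated at most

$$Cm^{\min\{s,r_{v_j}\}+\beta_k(A_j)}\le Cm^{e(A_j)}$$

times. In its own sweep, $v_j$ is evaluated at most $Cm^{D_{v_j}}\le Cm^{e(A_j)}$ times. The total cost is at most $C\sum_jc_{v_j}m^{e(A_j)}\le C\Phi$. ∎

### C.2 Lower Bound

For the construction, let $m=2^L$ with $L$ a large integer, and let $s=\log_mS$.

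The level-0 interval is $[0,1]$. For $j=1,\dots,L$, bisect each interval of level $j-1$, and center in each half a closed level-$j$ interval of length

$$\ell_j=2^{-j}\Big(1-\frac j{2L}\Big).$$

This leaves a margin $\mu_j=2^{-j}/(4L)$ on each side. A *level-$j$ cube* is a product of level-$j$ intervals. A *$p$-cell* is the interior of a $p$-dimensional level-$L$ cube. There are $m^p$ such cells, each of side $1/(2m)$. No left endpoint of an interval of any level belongs to a 1-cell.

The next lemma builds a lock: a map that reaches each output cell only when it is given the matching key.

**Lemma 8.** *Let $d\ge D\ge q\ge2$. Assign an arbitrary $(D-q)$-cell $\operatorname{key}(Q)$ to each $q$-cell $Q$. There is a $CL^2$-Lipschitz map $f:[0,1]^D\to[0,1]^q$ such that, for every $q$-cell $Q$,*

$$f^{-1}(Q)=Q\times\operatorname{key}(Q),$$

*and $f$ sends the center of $Q\times\operatorname{key}(Q)$ to the center of $Q$.*

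*Proof.* For a level-$j$ cube $P\subset[0,1]^q$ with $j\ge1$, let $P^-$ be the cube of level $j-1$ containing it. Let $\pi_P:[0,1]\to[0,1]^q$ be a constant-speed path from the lower corner of $P^-$ to the lower corner of $P$. Choose it to change one coordinate at a time and to have length at most $q\ell_{j-1}$. Define

$$\chi_P(z)=\big(1-\operatorname{dist}(z,P)/\mu_j\big)^+,\qquad g(z)=\sum_{j=1}^L\ \sum_{P\text{ of level }j}\big[\pi_P(\chi_P(z))-\pi_P(0)\big].$$

Within a level, the sets $\{\chi_P>0\}$ are disjoint, and each lies in $P^-$. Every summand has Lipschitz constant at most $q\ell_{j-1}/\mu_j\le8qL$. Each level thus contributes a $16qL$-Lipschitz map, and $g$ is $16qL^2$-Lipschitz.

Fix $z$, and let $P$ be the deepest cube containing it, of level $j$ say. The terms of levels up to $j$ telescope to the lower corner of $P$. At most one term of level $j+1$ is nonzero, and it belongs to a subcube of $P$. All deeper terms vanish.

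Hence $g(z)$ is a lower corner or lies on one of the paths. At least $q-1\ge1$ of its coordinates are left endpoints, so $g(z)$ belongs to no cell. On a cell $Q$, the map $g$ is constant and equal to the lower corner of $Q$.

Write $\tilde Q=Q\times\operatorname{key}(Q)$, and set

$$f(z,z')=g(z)+\sum_Q\operatorname{dist}\big((z,z'),\ \mathbb R^D\setminus\tilde Q\big)\,(1,\dots,1).$$

The added sum is 2-Lipschitz, since its terms have disjoint supports. Outside all the sets $\tilde Q$, we have $f=g$, which avoids every cell. Inside $\tilde Q$, the distance lies in $(0,\ell_L/2]$, so $f$ lies in $Q$. At the center, the distance equals $\ell_L/2$. ∎

As before, a *window* for $A$ is a consecutive part of a run containing at most $S$ evaluations of nodes in $A$. The *active input* of node $v$ consists of its own parameters and the first $r_u$ output coordinates of each parent $u$. It lies in $[0,1]^{D_v}$.

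**Lemma 9.** *For every set $A$ and node $k$, the ancestors of $k$ can be given $CL^2$-Lipschitz functions such that:*

1. *The center of every $D_k$-cell is the active input of $k$ under some design.*
2. *In any window of any run, the active inputs at which $k$ is evaluated meet at most $L^Cm^{D_k-\beta_k(A)}$ cells.*

*Proof.* **Construction.** Walk upstream from the parents of $k$. On each path, stop at the first node $v$ for which $v\in A$, $r_v=1$, or $\mathcal T(v)\cap A=\emptyset$. Every leaf satisfies one of these conditions. Call the nodes where we stop *terminals*, and call the nodes passed before them *locks*.

For a terminal $v$, choose $r_v$ coordinates of $\mathcal I^*(v)$, with at most $q_w$ of them in $\mathcal I^*(w)$ for each $w\in\mathcal T(v)$. This is possible by the recursion defining $r_v$. Let the nodes of $\mathcal T(v)$ forward the chosen coordinates unchanged to the first $r_v$ outputs of $v$. If $r_v=1$ and $\mathcal T(v)$ meets $A$, choose the coordinate so that it passes through a node of $A$.

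A lock $v$ has $r_v\ge2$. It applies the map of Lemma 8 to its active input, with $D=D_v$, $q=r_v$, and keys to be chosen below. All unused output coordinates are zero.

By induction, each terminal or lock $v$ can output the center of any $r_v$-cell. Different branches use different coordinates, so Property 1 follows.

**Outputs available in a window.** Let $v$ be a terminal for which $\mathcal T(v)$ meets $A$. Each available output of $v$ is, or is a copy of, either an output in the initial stock or an output generated by a node of $A$ during the window. It therefore takes one of at most $2S$ values.

A *seed* $\omega$ assigns a set $\omega_v$ of at most $2S$ cells of dimension $r_v$ to every terminal and lock. There are at most $(m^d+1)^{2SK}\le e^{CSL}$ seeds. For each seed, define sets of cells $U_v(\omega)$ as follows.

- For a terminal with $\mathcal T(v)\cap A=\emptyset$, let $U_v(\omega)$ contain all $r_v$-cells.
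- For any other terminal, let $U_v(\omega)=\omega_v$.
- For a lock, let $U_v(\omega)=\omega_v\cup\{Q:Q\times\operatorname{key}_v(Q)\in W_v(\omega)\}$.

Here $W_v(\omega)$ is the set of $D_v$-cells whose factor from each parent $u$ belongs to $U_u(\omega)$.

Given a window, form the seed that records the cells available at the terminals of the second kind and the cells initially stocked at the locks. By Lemma 8 and induction, $U_v(\omega)$ contains every cell met by an available output of $v$. It therefore suffices to choose keys such that

$$|U_v(\omega)|\le L^Cm^{r_v-b_v(A)}\quad\text{for every terminal or lock }v\text{ and every seed }\omega.\tag{11}$$

Property 2 then follows by multiplying (11) over the parents of $k$ and including a factor $m^{d_k}$.

**Choice of keys.** A terminal of the first kind has $b_v(A)=0$, so (11) holds. A terminal of the second kind has

$$|U_v(\omega)|\le2m^{\min\{s,r_v\}}\le2m^{r_v-b_v(A)}.$$

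We treat the locks in topological order. Given the earlier keys, choose the keys of $v$ independently and uniformly. For a fixed seed, the number $X$ of cells $Q$ with $Q\times\operatorname{key}_v(Q)\in W_v(\omega)$ is a sum of independent indicators. By the induction hypothesis,

$$\mathbb EX=\frac{|W_v(\omega)|}{m^{D_v-r_v}}\le L^Cm^{r_v-\beta_v(A)}.$$

Since $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$, we have $\mathbb P(X\ge2\mathbb EX+w)\le e^{-w}$. Taking $w=C'SL$ with $C'$ large, a union bound gives one choice of keys that works for all seeds. For this choice,

$$|U_v(\omega)|\le\min\big\{m^{r_v},\ L^C\big(S+m^{r_v-\beta_v(A)}\big)\big\}.$$

A lock does not belong to $A$, so (4) gives

$$r_v-b_v(A)=\max\{\min\{s,r_v\},\ r_v-\beta_v(A)\}.$$

This proves (11). ∎

**Proof of the lower bound in Theorem 2.** Fix a nonempty set $A$ and a node $k$, and give the ancestors of $k$ the functions from Lemma 9. For a $D_k$-cell $Q^*$, let the first output of $f_k$ be the distance from its active input to the complement of $Q^*$. Let the descendants of $k$ forward this value, and set all remaining outputs to zero. By Property 1, the optimum is $1/(4m)$. The objective vanishes unless the active input of $k$ lies in $Q^*$.

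*Rescaling.* All these functions are $\Lambda$-Lipschitz, with $\Lambda=CL^2\ge1$. Multiply the output of each node $v$ by $\Lambda^{-\operatorname{ht}(v)}$. Let its child undo this scaling, and clip to the unit cube, before applying its own function. The resulting functions are 1-Lipschitz, the observations carry the same information as before, and the optimum is at least $\Lambda^{-K}/(4m)$.

*Counting evaluations.* Suppose a policy with budget $B$ succeeds on all instances at an accuracy

$$\varepsilon<\Lambda^{-K}/(4m).\tag{12}$$

It evaluates nodes in $A$ at most $N=B/\min_{v\in A}c_v$ times.

Fix its randomization, and run it on the instance with $f_k\equiv0$. Suppose its evaluations of $k$ meet $Z$ cells. Its recommendation meets at most one more. If $Q^*$ is none of these cells, the run on the $Q^*$ instance is identical and the recommendation fails.

Averaging over a uniform $Q^*$ and over the randomization gives $\mathbb EZ+1\ge\frac23m^{D_k}$. Hence $\mathbb EZ\ge m^{D_k}/2$ for $m\ge8$. If $k\in A$, then $Z\le N$. For every $k$, Property 2 gives $Z\le(1+N/S)L^Cm^{D_k-\beta_k(A)}$. The same policy must succeed for every choice of $k$, so

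$$N\ge\tfrac12m^{D(A)},\qquad N+S\ge L^{-C}m^{s+\max_k\beta_k(A)}.\tag{13}$$

If $\max_k\beta_k(A)=0$, then $e(A)=D(A)$ and the first inequality gives $N\ge m^{e(A)}/2$. Otherwise, (4) implies that some $v\in A$ has $r_v>s$. Then $S\le m^{D(A)}\le2N$, so $N+S\le3N$. In both cases, (13) yields

$$N\ge L^{-C}m^{e(A)}.$$

*General accuracy.* Given a small $\varepsilon$, take the largest $m=2^L$ satisfying (12). Then

$$1\le\frac{1/\varepsilon}{m}\le C\log^{2K}(1/\varepsilon).$$

By (4) and (5), the quantity $e(A)\log m$ is built from $\log m$ and $\log S$ by a fixed number of linear combinations, minima and maxima. It is therefore Lipschitz in $\log m$, uniformly in $S$. Replacing $m$ by $1/\varepsilon$ changes $m^{e(A)}$ by at most a power of $\log(1/\varepsilon)$. Multiplying by $\min_{v\in A}c_v$ and maximizing over $A$ completes the proof. ∎
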